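# Asymptotic acceleration by random relaxation for linear split feasibility and smooth strongly convex problems

Claude

*Autonomous unpublished manuscript*

**Abstract** Inertial terms and conjugate gradient directions are often attached to self-adaptive CQ algorithms to make them faster. We prove that, on linear problems, the self-adaptive step alone reaches the optimal order of asymptotic convergence when its relaxation parameters are drawn independently and uniformly from $(0,2)$. For every consistent split feasibility problem in Hilbert spaces with closed affine sets and finite condition number $\kappa$, we obtain $\limsup n^{-1}\log\|x_n-x^*\|\le-c/\sqrt\kappa$ almost surely, where $c>0$ is an absolute constant. The method stores no earlier iterates, uses no spectral bounds and never increases the error. If the spectral support of the initial error is sufficiently wide, we identify the exact rate and show that the error concentrates at the two ends of that support. The same upper bound holds for steepest descent with a uniformly random descent step, applied to any strongly convex function that has a Lipschitz gradient and is twice differentiable at its minimizer. For quadratic functions, this proves an asymptotic form of the acceleration observed by Raydan and Svaiter in 2002. In the linear case the transient is bounded, with high probability, independently of the dimension and the starting point. Its dependence on $\kappa$ is not estimated.

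**Keywords** Split feasibility problem · Self-adaptive step size · Random relaxation · Steepest descent · Acceleration

**Mathematics Subject Classification** 47J25 · 65K05 · 65F10 · 90C25 · 60J05

## 1 Introduction

Let $H$, $H_1$ and $H_2$ be real Hilbert spaces. Given nonempty closed convex sets $C\subset H_1$, $Q\subset H_2$ and a bounded linear operator $J:H_1\to H_2$, the Split Feasibility Problem (SFP) of Censor and Elfving [7] is to

$$\text{find } x^*\in C \text{ with } Jx^*\in Q. \tag{1.1}$$

Its solution set $\Gamma$ is the zero set of

$$f(x)=\tfrac12\|(I-P_C)x\|^2+\tfrac12\|(I-P_Q)Jx\|^2 .$$

Byrne's CQ algorithm [6] solves (1.1) with a step size that depends on $\|J\|$. López et al. [16] removed this dependence by using a step of Polyak's type [19]. For the function $f$, such a step reads

$$x_{n+1}=x_n-\rho_n\frac{2f(x_n)}{\|\nabla f(x_n)\|^2}\nabla f(x_n),\qquad 0<\rho_n<2. \tag{1.2}$$

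Li, He and Wang [14] used (1.2), with balls containing $C$ and $Q$ in place of these sets, in one of two algorithms for common solution problems. To gain speed, they equipped both algorithms with the multi-step inertial extrapolation

$$x_n+\sum_{i=0}^{n-1}\alpha_{i,n}(x_{n-i}-x_{n-i-1}), \tag{1.3}$$

and the other one also with a conjugate gradient direction. Their evidence of acceleration is numerical, and $\rho_n$ is left free in a compact subinterval of $(0,2)$. This raises a basic question. Is memory of the form (1.3) needed for acceleration, or does the freedom in $\rho_n$ already suffice?

The same question is much older for steepest descent. For a quadratic function with positive definite Hessian $A$, Raydan and Svaiter [21] studied

$$x_{n+1}=x_n-\rho_n\frac{\|g_n\|^2}{\langle Ag_n,g_n\rangle}g_n , \tag{1.4}$$

where $g_n$ is the gradient at $x_n$. Let $\kappa$ be the condition number of $A$. For $\rho_n=1$, the worst-case contraction factor is $(\kappa-1)/(\kappa+1)$, and in finite dimensions the iterates settle into a two-dimensional zigzag [1,10]. Raydan and Svaiter observed that drawing $\rho_n$ at random from $(0,2)$ makes the method far faster. Relaxation has since been studied further (see, e.g., [8,9,17]). As far as we know, however, the general guarantees for this method give only a factor $1-O(1/\kappa)$, whereas conjugate gradients achieve about $1-2/\sqrt\kappa$.

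Step sizes that are designed for the purpose are known to accelerate. Pronzato and Zhigljavsky [20] and Kalousek [13] obtained the Chebyshev rate asymptotically on quadratics, by distributing the inverse steps according to the arcsine law on a known or estimated spectral interval. Altschuler and Parrilo [2] extended this to separable convex functions with known curvature bounds. Their silver schedule [3] has complexity of order $\kappa^{0.786\ldots}$ on all smooth strongly convex functions with known bounds. Recent adaptive schemes [15,22] are also built from Chebyshev polynomials. The iterations (1.2) and (1.4) contain no such design. They are monotone, and each step depends only on the current point and one uniform random number.

We prove the following results for independent $\rho_n$ that are uniform on $(0,2)$.

1. If $C$ and $Q$ are affine, $\Gamma\ne\emptyset$ and $\kappa$ is finite, then (1.2) converges almost surely with asymptotic factor at most $e^{-c/\sqrt\kappa}$ (Theorem 3.7). In infinite dimensions, no choice of inertial or conjugate gradient coefficients has a better worst-case order (Example 5.2).
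2. In the same setting, let $a$ and $b$ be the ends of the spectral support of the initial error. If $b/a$ exceeds an absolute constant, then the exact rate depends only on $b/a$, and the error concentrates at $a$ and $b$ (Theorem 3.8). Thus Akaike's two-dimensional picture survives randomization, but the motion in it becomes fast.
3. Steepest descent with a step drawn uniformly from all descent steps obeys the bound in item 1 on every strongly convex function that has a Lipschitz gradient and is twice differentiable at its minimizer (Theorem 4.2). This includes (1.4).

The proofs borrow four ideas. The passage to spectral measures is Akaike's [1]. The expression of growth rates through stationary laws follows Furstenberg and Kifer [11]. The constant potential of the arcsine law is the basis of [2,13,20]. The Lyapunov function in Lemma 3.5 is modelled on extinction arguments in stochastic ecology [5,12]. The new part is the analysis of the stationary laws generated by the self-adaptive step.

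Section 2 introduces a Markov chain of spectral measures. Sections 3 and 4 analyse the two algorithms. Section 5 gives two comparison examples, and Section 6 lists what remains open.

## 2 Preliminaries

The variables $\rho,\rho_0,\rho_1,\dots$ are independent and uniform on $(0,2)$. The letter $M$ denotes an absolute constant that may change from line to line. For $z>0$, put

$$\ell(z)=\mathbb E\log|1-\rho z|=\Big(1-\frac1{2z}\Big)\log|1-2z|-1,$$

$$\psi(z)=z\ell'(z)=\log|1-2z|-\ell(z)=1+\frac{\log|1-2z|}{2z},$$

with $\ell(1/2)=-1$ and $\psi(1/2)=-\infty$. The following facts are elementary.

(F1) The function $\ell$ is locally absolutely continuous. Both $\ell(z)$ and $\psi(z)$ are $-z+O(z^2)$ as $z\to0$.

(F2) We have $-1<\ell<0$ on $(0,1/2)$, $\ell\le-1$ on $[1/2,1]$ and $\ell(1)=-1$. The function $\ell$ is strictly increasing on $[1,\infty)$, and its only zero is larger than $2$.

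(F3) The function $\psi$ is continuous with values in $[-\infty,2]$ and negative on $(0,1/2]$. Moreover, $|\psi(z)|\le M(1+\log^+(1/|1-2z|))$.

(F4) $\mathbb E|1-\rho z|^{-1/2}\le3$ for all $z\ge0$.

For (F4), the expectation is at most $2$ when $z\le1/2$, and at most $2z^{-1/2}$ otherwise.

**Lemma 2.1** [4] *Consider a Markov chain on a Polish space.*

*(i) Every stationary law is a mixture of ergodic stationary laws. Distinct ergodic stationary laws are mutually singular.*

*(ii) Suppose that the chain is Feller. For each $T$, start it at an arbitrary point and average the laws of its first $T$ states. Every weak limit point of these averages, as $T\to\infty$, is stationary.*

**Lemma 2.2** *Let $(X_n)$ be a Markov chain started from a stationary law $\Pi$, and let $V$ be a finite measurable function.*

*(i) If $V(X_1)-V(X_0)$ is integrable, then its mean is zero.*

*(ii) If $V,V'\ge0$ and $\mathbb E[V(X_1)\mid X_0]\le qV(X_0)+V'(X_0)$ with $0\le q<1$, then $\int V\,d\Pi\le(1-q)^{-1}\int V'\,d\Pi$.*

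*Proof* For (i), truncate $V$ at $\pm N$ and use dominated convergence. For (ii), iteration gives

$$\int\min\{V,N\}\,d\Pi\le\int\min\{q^nV,N\}\,d\Pi+\frac1{1-q}\int V'\,d\Pi .$$

Let $n\to\infty$ and then $N\to\infty$. □

Let $A$ be self-adjoint on $H$, with $\mu I\le A\le LI$ and $\mu>0$, and put $\kappa=L/\mu$. Let $\mathcal P$ be the space of probability measures on $[\mu,L]$, which is compact and metrizable in the weak topology. The spectral measure $w\in\mathcal P$ of a vector $y\ne0$ is defined by $\int\phi\,dw=\langle\phi(A)y,y\rangle/\|y\|^2$.

**Definition 2.3** For $w\in\mathcal P$, let

$$m(w)=\int s\,w(ds),\qquad Z(w,\rho)=\int\Big(1-\frac{\rho s}{m(w)}\Big)^2w(ds),$$

$$\Phi(w,\rho)(ds)=\frac1{Z(w,\rho)}\Big(1-\frac{\rho s}{m(w)}\Big)^2w(ds).$$

The *spectral chain* is $w_{n+1}=\Phi(w_n,\rho_n)$. We put $G(w)=\frac12\mathbb E\log Z(w,\rho)$. For a stationary law $\Pi$ and $s>0$, we put

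$$U_\Pi(s)=\int\ell\big(s/m(w)\big)\,\Pi(dw),\qquad \Lambda(\Pi)=\int G\,d\Pi .$$

Here $U_\Pi(s)$ is the growth exponent of a spectral component located at $s$, and $\Lambda(\Pi)$ is that of the whole vector.

We have $(1-\rho)^2\le Z\le4\kappa^2$, the lower bound by Jensen's inequality. Hence $\Phi$ is continuous on $\{\rho\ne1\}$, the chain is Feller, and $G$ is continuous. Almost surely $m(w)/\rho$ is not an atom of $w$, so $\Phi(w,\rho)$ and $w$ have the same null sets.

Write $\tau_k=\rho_k/m(w_k)$ and $R_n(s)=\prod_{k<n}(1-\tau_ks)$, and let $\|\cdot\|_\sigma$ be the norm of $L^2(\sigma)$. Then $w_n=R_n^2w_0/\|R_n\|_{w_0}^2$, and

$$\mathbb E\log|R_n(s)|=\mathbb E\sum_{k<n}\ell\big(s/m(w_k)\big),\qquad \mathbb E\log\|R_n\|_{w_0}=\mathbb E\sum_{k<n}G(w_k). \tag{2.1}$$

For all fixed $w_0,\sigma\in\mathcal P$, Jensen's inequality and (F4) give

$$\|R_n\|_\sigma\le(2\kappa)^n,\qquad \mathbb E\|R_n\|_\sigma^{-1/2}\le\int\mathbb E|R_n(s)|^{-1/2}\sigma(ds)\le3^n. \tag{2.2}$$

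Thus $\log\|R_n\|_\sigma$ has an exponential moment that is bounded uniformly in $w_0$ and $\sigma$.

**Lemma 2.4** *Let $E\subset[\mu,L]$ be an interval of length at most $\eta$, let $s\in E$, and suppose that $w_0(E)>0$. Then $\Delta=\frac12\log(w_1(E)/w_0(E))$ has a second moment bounded in terms of $\kappa$, and*

$$\big|\mathbb E\Delta-\ell\big(s/m(w_0)\big)+G(w_0)\big|\le\chi(\eta),$$

*where $\chi$ depends only on $\mu,L$ and $\chi(\eta)\to0$ as $\eta\to0$.*

*Proof* With $\sigma=w_0(\cdot\mid E)$, we have $\Delta=\log\|R_1\|_\sigma-\log\|R_1\|_{w_0}$. So (2.2) bounds the second moment. Moreover,

$$\int\ell\big(r/m(w_0)\big)\sigma(dr)\le\mathbb E\log\|R_1\|_\sigma\le\mathbb E\log\big(|1-\rho s/m(w_0)|+2\eta/\mu\big).$$

Both bounds tend uniformly to $\ell(s/m(w_0))$, the first by continuity of $\ell$ and the second by Dini's theorem. □

## 3 The first algorithm and convergence analysis

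We now study (1.2) under the following assumptions.

**Condition 1**

(C1) The sets $C$ and $Q$ are closed affine subspaces, parallel to linear subspaces $C_0$ and $Q_0$, and $\Gamma\neq\emptyset$.

(C2) The operator $A=(I-P_{C_0})+J^*(I-P_{Q_0})J$ satisfies $\mu I\le A\le LI$ on $H=(\ker A)^\perp$, with $\mu>0$. We put $\kappa=L/\mu$.

Condition (C2) says that $A$ has closed range, which is automatic in finite dimensions. The algorithm does not use $\mu$ or $L$.

**Algorithm 3.1**

**Initialization.** Choose $x_0\in H_1$.

**Step 1.** Compute $d_n=(I-P_C)x_n+J^*(I-P_Q)Jx_n$. If $d_n=0$, stop.

**Step 2.** Draw $\rho_n$ uniformly from $(0,2)$, independently of the past, and compute

$$\tau_n=\rho_n\frac{\|(I-P_C)x_n\|^2+\|(I-P_Q)Jx_n\|^2}{\|d_n\|^2}.$$

**Step 3.** Put $x_{n+1}=x_n-\tau_nd_n$, increase $n$ by one and repeat from Step 1.

Assume that $x_0\notin\Gamma$, and put $x^*=P_\Gamma x_0$ and $e_n=x_n-x^*$. Since $\Gamma=x^*+\ker A$, we have $e_n\in H$ and

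$$e_{n+1}=(I-\tau_nA)e_n,\qquad \tau_n=\rho_n\frac{\langle Ae_n,e_n\rangle}{\|Ae_n\|^2}. \tag{3.1}$$

In particular,

$$\|e_{n+1}\|^2=\|e_n\|^2-\rho_n(2-\rho_n)\frac{\langle Ae_n,e_n\rangle^2}{\|Ae_n\|^2}\le\|e_n\|^2. \tag{3.2}$$

The spectral measures $w_n$ of $y_n=A^{1/2}e_n$ form the spectral chain, and $\|y_n\|=\|R_n\|_{w_0}\|y_0\|$. Almost surely the algorithm never stops. We shall bound $\Lambda(\Pi)$ for every stationary law $\Pi$.

**Lemma 3.1** *Let $\Pi$ be an ergodic stationary law of the spectral chain. Then $\Pi$-almost all $w$ have the same support $S$. With $a=\min S$ and $b=\max S$, the following hold:*

*(a) $U_\Pi=\Lambda(\Pi)$ on $S$.*

*(b) $\Lambda(\Pi)\le-a/(3b)$.*

*(c) $U_\Pi(s)>\Lambda(\Pi)$ for $s>b$. If $a<b$, then $U_\Pi(s)<\Lambda(\Pi)$ for $b/2\le s<b$, and hence $S\subset[a,b/2)\cup\{b\}$.*

*Proof* For each open interval $E$ with rational ends, the event $\{w(E)>0\}$ is invariant. Ergodicity gives the first assertion.

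(a) Let $E$ be a short interval around $s\in S$. By Lemma 2.2(i), the increment of $\log w_n(E)$ has mean zero. Apply Lemma 2.4 and let $E$ shrink to $s$.

(b) Put $m_-(w)=\int s^{-1}w(ds)$. Expanding the square gives

$$Z(w,\rho)\,\frac{m_-(\Phi(w,\rho))}{m_-(w)}=1-\frac{\rho(2-\rho)}{m(w)m_-(w)}\le1-\rho(2-\rho)\frac ab .$$

Take logarithms, and use stationarity and $\mathbb E\rho(2-\rho)=2/3$.

(c) We have $m(w)\le b$, with strict inequality if $a<b$. By (F2), $\ell(s/m(w))>\ell(b/m(w))$ for $s>b$. If $m(w)<b$ and $b/2\le s<b$, then (F2) gives the opposite strict inequality. Integrate and use (a). □

We next consider measures with two atoms. By scaling, we may place them at $\varepsilon$ and $1$. For $w=(\delta_\varepsilon+u^2\delta_1)/(1+u^2)$ with $0<u<\infty$, the chain becomes

$$u^+=u\Big|\frac{1-\tau}{1-\varepsilon\tau}\Big|,\qquad \tau=\frac{\rho}{m_\varepsilon(u)},\qquad m_\varepsilon(u)=\frac{\varepsilon+u^2}{1+u^2}. \tag{3.3}$$

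This recursion also makes sense for $\varepsilon=0$, where $u^+=|u-\rho(u+1/u)|$.

**Lemma 3.2** *For all sufficiently small $\varepsilon\ge0$, the chain (3.3) has a unique stationary law $\Pi_\varepsilon$ on $(0,\infty)$. It satisfies*

$$\int\big(u^{-9/10}+u^{1/2}\big)\,\Pi_\varepsilon(du)\le M, \tag{3.4}$$

*and $\Pi_\varepsilon\to\Pi_0$ weakly as $\varepsilon\to0$.*

*Proof* Write $m=m_\varepsilon(u)$. Since $|1-\varepsilon\tau|\le1$ and $m/u\le\varepsilon/u+1/2$,

$$\mathbb E(u^+)^{-9/10}\le u^{-9/10}\,\frac m2\int_{-1/m}^{1/m}|t|^{-9/10}dt=10\Big(\frac mu\Big)^{9/10}\le10\varepsilon^{9/10}u^{-9/10}+10 .$$

By (F4) and $|1-\tau|\le2/m$, we also have $\mathbb E(u^+)^{1/2}\le3(2u+2/u)^{1/2}$. If $u\ge10$, then $\tau\le2.02$ and $\mathbb E|1-\tau|\le0.51$, so $\mathbb Eu^+\le9u/16$ for small $\varepsilon$. Consequently, for all $u$,

$$\mathbb E(u^+)^{1/2}\le\tfrac34u^{1/2}+M(1+u^{-9/10}).$$

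These two drift inequalities make the laws of the iterates tight in $(0,\infty)$. Existence follows from Lemma 2.1(ii), and (3.4) follows from Lemma 2.2(ii).

As $\tau$ runs through $(0,1)$, the value $u^+$ runs diffeomorphically through $(0,u)$. Hence, for each stationary law, there is $u_0>0$ such that the law charges every subset of $(0,u_0)$ of positive Lebesgue measure. Two such laws cannot be mutually singular, so Lemma 2.1(i) gives uniqueness.

Finally, the family $\{\Pi_\varepsilon\}$ is tight by (3.4). As $\varepsilon\to0$, the maps (3.3) converge uniformly in $\rho$ and locally uniformly in $u$. Every limit point is therefore stationary for $\varepsilon=0$. □

Put

$$U_\varepsilon(s)=\int\ell(s/m_\varepsilon)\,d\Pi_\varepsilon,\qquad \Psi_\varepsilon(s)=\int\psi(s/m_\varepsilon)\,d\Pi_\varepsilon .$$

By (F1) and (F3),

$$U_\varepsilon(s)-U_\varepsilon(r)=\int_r^s\Psi_\varepsilon(t)\,\frac{dt}t. \tag{3.5}$$

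We compare $\Pi_\varepsilon$ with the measure $\omega(dv)=dv/(1+v^2)$ on $(0,\infty)$. Its image under $m_\varepsilon$ is a multiple of the arcsine law on $[\varepsilon,1]$. Poisson's formula gives

$$\int\log|\alpha+\beta v^2|\,\omega(dv)=\pi\log|\sqrt\alpha+\sqrt\beta|$$

for real $\alpha$ and $\beta\ge0$, not both zero. Here $\sqrt\alpha$ is imaginary if $\alpha<0$. Hence, for $0\le t\le1$,

$$\int\log\Big|1-\frac t{m_\varepsilon}\Big|\,d\omega=-\pi\operatorname{artanh}\sqrt\varepsilon+\pi\operatorname{arsinh}\sqrt{\frac{(\varepsilon-t)_+}{1-\varepsilon}} .$$

Average over $t\in(0,2s)$ and use $\psi(z)=\log|1-2z|-\ell(z)$. For $s>0$ with $\varepsilon/2\le s\le1/2$, we obtain

$$\int\ell(s/m_\varepsilon)\,d\omega=-\pi\operatorname{artanh}\sqrt\varepsilon+\frac{\lambda_\varepsilon}s,\qquad \int\psi(s/m_\varepsilon)\,d\omega=-\frac{\lambda_\varepsilon}s, \tag{3.6}$$

where

$$\lambda_\varepsilon=\frac\pi2\int_0^\varepsilon\operatorname{arsinh}\sqrt{\frac t{1-\varepsilon}}\,dt=\Big(\frac\pi3+o(1)\Big)\varepsilon^{3/2}.$$

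**Lemma 3.3** *Let $p_0=\int u(1+u^2)^{-1}\,\Pi_0(du)$ and $\gamma_*=2\pi p_0/3$. Then:*

*(a) $\Pi_0=p_0h\,\omega$, where $h(v)=(1+v^2)^{3/4}$ for $v\le\sqrt8$ and $h(v)\ge2$ for $v>\sqrt8$.*

*(b) $U_0(s)<0$ for $0<s\le1/2$.*

*(c) $0.4<\gamma_*<0.8$.*

*Proof* (a) Given $u$, the variable $u-\rho(u+1/u)$ is uniform on $(-u-2/u,\,u)$, with density $\alpha_0(u)=u/(2+2u^2)$. Thus $\Pi_0$ has the density

$$p(v)=\int\alpha_0(u)\big[\mathbf 1_{v<u}+\mathbf 1_{v<u+2/u}\big]\,\Pi_0(du).$$

Since $u+2/u\ge\sqrt8$, we have $p(v)=p_0-\int_0^v\alpha_0p$ for $v\le\sqrt8$. Hence $p(v)=p_0(1+v^2)^{-1/4}$ there.

For $v>\sqrt8$, let $r<\sqrt2$ be the positive number with $r+2/r=v$. Then

$$p(v)\ge\int_0^r\alpha_0p+2\int_v^\infty\alpha_0p .$$

Because $1+v^2=(r^2+1)(r^2+4)/r^2$, the first integral equals

$$p_0\big(1-(1+r^2)^{-1/4}\big)\ge\frac{p_0r^2}{4(1+r^2)}\ge\frac{p_0}{1+v^2}.$$

With $h_*=\inf_{v>\sqrt8}h(v)$, the second term is at least $p_0h_*/(2+2v^2)$. So $h_*\ge1+h_*/2$, which proves (a).

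(b) By (F2), $\ell(s/m_0(v))$ is positive for $v<v_s$ and negative for $v>v_s$, where $m_0(v_s)<1/4$. Thus $v_s^2<1/3$ and $h(v_s)<2$. By (a), the function $h-h(v_s)$ has the opposite signs. Using (3.6) with $\varepsilon=0$, we get

$$U_0(s)=p_0\int\ell(s/m_0)\,\big(h-h(v_s)\big)\,d\omega<0 .$$

(c) Part (a) and Jensen's inequality give

$$1/p_0\ge\sqrt8\,(11/3)^{-1/4}+2\arctan(1/\sqrt8)>2.7 .$$

For the other bound, stationarity of $\log u$ gives $\int\ell(1/m_0)\,d\Pi_0=0$, where

$$\ell(1/m_0(v))=\big(1-m_0(v)/2\big)\log(1+2/v^2)-1 .$$

This function is below $-0.87$ for $v>\sqrt8$. Since $p\le p_0$,

$$0.87\,\Pi_0\big((\sqrt8,\infty)\big)\le p_0\int_0^\infty\big(\log(1+2/v^2)-1\big)_+dv=p_0\sqrt8\arctan\frac1{\sqrt{e-1}}<1.85\,p_0 .$$

Hence $1/p_0<\sqrt8+1.85/0.87<5$. The two bounds on $p_0$ imply (c). □

The next lemma shows that the two-point motion is fast, and that it damps every intermediate spectral component still faster.

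**Lemma 3.4** *There is an absolute constant $\kappa_0>2$ such that, for $0<\varepsilon\le1/\kappa_0$, Lemma 3.2 applies and the following hold:*

*(a) $\Psi_\varepsilon(s)<0$ for $0<s\le\varepsilon$. In particular, $U_\varepsilon(s)>U_\varepsilon(\varepsilon)$ for $0<s<\varepsilon$.*

*(b) $U_\varepsilon(s)<U_\varepsilon(\varepsilon)$ for $\varepsilon<s<1$.*

*(c) The number $\gamma(1/\varepsilon):=-U_\varepsilon(\varepsilon)$ is at least $0.4\sqrt\varepsilon$, and $\gamma(1/\varepsilon)/\sqrt\varepsilon\to\gamma_*$ as $\varepsilon\to0$.*

*Proof* **Step 1. The law $\Pi_\varepsilon$ near zero.** The inverse of $v=u(1-\tau)/(1-\varepsilon\tau)$ is $\tau=(u-v)/(u-\varepsilon v)$. Let $u\ge2\varepsilon$ and $|v|<1$. Then $\tau>0$ exactly when $v<u$, and

$$\tau\le\frac{u+1}{u+\varepsilon}<\frac2{m_\varepsilon(u)} .$$

Therefore the conditional density of $u^+$ at $v\in(0,1)$ is

$$\alpha_\varepsilon(u)\Big[\Big(1+\frac{\varepsilon v}u\Big)^{-2}+\mathbf 1_{v<u}\Big(1-\frac{\varepsilon v}u\Big)^{-2}\Big],\qquad \alpha_\varepsilon(u)=\frac{(1-\varepsilon)m_\varepsilon(u)}{2u}\le\frac12 .$$

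Split $\Pi_\varepsilon$ according to whether the preceding state was below $2\varepsilon$. By (3.4), the first part has mass at most $M\varepsilon^{9/10}$. The second part has a density $\tilde p\le5/2$ on $(0,1)$. Put

$$\beta_\varepsilon=2\int_{u\ge2\varepsilon}\alpha_\varepsilon\,d\Pi_\varepsilon ,$$

so that $\beta_\varepsilon\to p_0$ by Lemma 3.2. For $0\le t\le1/2$, we have $(1+t)^{-2}+(1-t)^{-2}=2+O(t^2)$. Hence

$$|\tilde p(v)-\beta_\varepsilon|\le Mv^2+M\int_{2\varepsilon\le u\le v}\Big(u+\frac\varepsilon u\Big)\Pi_\varepsilon(du)\le M\big(v^2+\varepsilon^{9/10}\big).$$

The last step uses $\Pi_\varepsilon((0,v])\le M(v+\varepsilon^{9/10})$, the inequality $\varepsilon/u\le(\varepsilon/u)^{9/10}$, and (3.4).

We can thus write

$$\Pi_\varepsilon=\beta_\varepsilon\omega+\nu_\varepsilon. \tag{3.7}$$

On $(0,1)$, the signed measure $\nu_\varepsilon$ is the sum of a positive measure of mass at most $M\varepsilon^{9/10}$ and a measure whose density is at most $M(v^2+\varepsilon^{9/10})$ in absolute value. The total variation of $\nu_\varepsilon$ is bounded. Its weak limit is $\nu_0=p_0(h-1)\omega$, which is a positive measure by Lemma 3.3(a).

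**Step 2. The rate.** We have $|\ell(z)|\le Mz$ on $(0,1]$ and $\varepsilon/m_\varepsilon(v)\le\min\{1,\varepsilon(1+v^{-2})\}$. So $\int\ell(\varepsilon/m_\varepsilon)\,d\nu_\varepsilon=O(\varepsilon^{9/10})$. By (3.6) and (3.7),

$$U_\varepsilon(\varepsilon)=\beta_\varepsilon\Big(-\pi+\frac\pi3+o(1)\Big)\sqrt\varepsilon+O(\varepsilon^{9/10}).$$

Together with Lemma 3.3(c), this proves (c).

**Step 3. Small values of $s$.** Let $\varepsilon/2\le s\le1/9$. For $3\sqrt s\le v\le1$, we have $s/m_\varepsilon\le2s/v^2\le2/9$, so $|\psi(s/m_\varepsilon)|\le Ms/v^2$. For $v\le3\sqrt s$, put $v_1=\sqrt{(2s-\varepsilon)/(1-2s)}$. Then

$$\Big|1-\frac{2s}{m_\varepsilon(v)}\Big|=\frac{(1-2s)|v^2-v_1^2|}{\varepsilon+v^2}\ge\frac{(v-v_1)^2}{22s},$$

and (F3) gives $\int_0^{3\sqrt s}|\psi(s/m_\varepsilon)|\,dv\le M\sqrt s$. Combine these bounds with Step 1, using $\psi\le2$ for the positive measure of small mass. For every $r\in(0,1)$, we obtain

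$$\int_{(0,r)}\psi(s/m_\varepsilon)\,d\nu_\varepsilon\le M\big(sr+s^{3/2}+\varepsilon^{9/10}\big).$$

On $[r,\infty)$, the function $\psi(s/m_\varepsilon)/s$ tends uniformly to $-1/m_0\le-1$ as $(s,\varepsilon)\to0$. Thus

$$\lim_{(s,\varepsilon)\to0}\frac1s\int_{[r,\infty)}\psi(s/m_\varepsilon)\,d\nu_\varepsilon\le-\nu_0([1,\infty))<0 .$$

Fix $r$ small enough. Then there are absolute constants $c_1,s_1>0$ such that, for small $\varepsilon$ and $\varepsilon/2\le s\le s_1$,

$$\Psi_\varepsilon(s)\le-\frac{\beta_\varepsilon\lambda_\varepsilon}s-c_1s+M\varepsilon^{9/10}\le-2\sqrt{c_1\beta_\varepsilon\lambda_\varepsilon}+M\varepsilon^{9/10}<0 .$$

The last inequality holds because the square root has order $\varepsilon^{3/4}$. For $s<\varepsilon/2$, negativity follows directly from (F3). By (3.5), this proves (a), and also (b) for $s\le s_1$.

**Step 4. The remaining values of $s$.** For $s\le1/2$, we have $|\ell(s/m_\varepsilon(v))|\le M+\log(1+v^{-2})$. Hence Lemma 3.2 implies that $U_\varepsilon\to U_0$ uniformly on $[s_1,1/2]$. The limit is continuous and negative by Lemma 3.3(b), while $U_\varepsilon(\varepsilon)\to0$. This proves (b) on $[s_1,1/2]$ for small $\varepsilon$. On $[1/2,1)$, it follows from Lemma 3.1(a) and (c), since $\Pi_\varepsilon$ is ergodic. □

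For $b/a\ge\kappa_0$, let $\Pi_{a,b}$ be the law $\Pi_{a/b}$ rescaled to measures with atoms at $a$ and $b$. Then $\Lambda(\Pi_{a,b})=-\gamma(b/a)$.

**Lemma 3.5** *In the setting of Lemma 3.1, if $b/a\ge\kappa_0$, then $S=\{a,b\}$ and $\Pi=\Pi_{a,b}$.*

*Proof* By the uniqueness in Lemma 3.2, it suffices to prove that $S=\{a,b\}$. Suppose that $S$ has another point. By Lemma 3.1(c), that point lies in $(a,b/2)$, and $w(\{b\})>0$ for every $w$ with support $S$. We work with measures on $[a,b]$. Let $\mathcal F$ be the compact invariant set of measures carried by $\{a,b\}$.

**Step 1. A negative drift near $\mathcal F$.** For $r,s\in[a,b/2]$, define

$$W(r,s,w)=\int_0^1\frac{\psi\big((r+t(s-r))/m(w)\big)}{r+t(s-r)}\,dt,$$

$$D(r,w)=\ell\big(r/m(w)\big)+\ell\big(b/m(w)\big)-2G(w).$$

The function $D$ is continuous. The function $W$ is at most $2/a$, is upper semicontinuous by Fatou's lemma, and satisfies

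$$(s-r)W(r,s,w)=\ell\big(s/m(w)\big)-\ell\big(r/m(w)\big).$$

The stationary laws on $\mathcal F$ are the mixtures of $\Pi_{a,b}$ and the point masses at $\delta_a$ and $\delta_b$. Lemmas 3.1(a) and 3.4(a),(b) give

$$\int D(a,\cdot)\,d\Pi_{a,b}=0,\qquad \int W(a,s,\cdot)\,d\Pi_{a,b}<0\quad(a\le s\le b/2).$$

By (F2), $D(a,\delta_a)=\ell(b/a)+1$ and $D(a,\delta_b)=\ell(a/b)+1$ are positive. Choose $K>0$ so that both exceed $2/(Ka)$. Then $W(a,s,\cdot)-kD(a,\cdot)$ has a negative integral under every stationary law on $\mathcal F$, for all $s\in[a,b/2]$ and $k\in[K,2K]$.

For the chain started at $w$, put

$$\Theta_T(r,s,k,w)=\mathbb E\sum_{n<T}\big[W(r,s,w_n)-kD(r,w_n)\big].$$

For some $T$, this function is negative on the compact set $\{a\}\times[a,b/2]\times[K,2K]\times\mathcal F$. Otherwise, choose a point of failure for each $T$, and pass to a subsequence along which $s$, $k$ and the averaged laws converge. Lemma 2.1(ii) and upper semicontinuity would then give a stationary law on $\mathcal F$ with a nonnegative integral.

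Fix such a $T$. By Fatou's lemma, $\Theta_T$ is upper semicontinuous. Hence there are $\zeta>0$ and an arbitrarily small $\eta>0$ with the following property. If $B=[a,a+\eta]$ and $E=[a+2\eta,b/2]$, then

$$\Theta_T(r,s,k,w)\le-\zeta\qquad(r\in B,\ s\in E,\ K\le k\le2K) \tag{3.8}$$

for every $w$ with support $S$ and $w(E)\le\eta$. We take $\eta$ so small that $S$ meets the interior of $E$.

**Step 2. A Lyapunov function.** Let $w$ be as in (3.8), and put $\sigma=w(\cdot\mid B)$. For $s\in E$, put $k_s=K(s-a)$ and

$$Y_s=-(1+k_s)\log\|R_T\|_\sigma-k_s\log|R_T(b)|+2k_s\log\|R_T\|_w,$$

$$X_s=\log|R_T(s)|+Y_s .$$

For $r\in B$, we have $k_s/(s-r)\in[K,2K]$. Jensen's inequality, (2.1) and (3.8) yield

$$\mathbb EX_s\le\int(s-r)\,\Theta_T\Big(r,s,\frac{k_s}{s-r},w\Big)\,\sigma(dr)\le-\eta\zeta .$$

By (2.2) and Hölder's inequality, $X_s$ and $Y_s$ have exponential moments of some positive order, bounded uniformly in $s$ and $w$. Thus

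$$\mathbb Ee^{\theta X_s}\le1-\theta\eta\zeta+O(\theta^2)$$

uniformly. Fix a small $\theta\in(0,1)$ for which this bound is below $1$ and $\mathbb Ee^{\theta Y_s}$ is uniformly bounded.

The polynomial $R_T$ has a deterministic Lipschitz bound on $[a,b]$, and $t\mapsto t^\theta$ is subadditive. We can therefore partition $E$ into finitely many short intervals $E_j\ni s_j$ such that

$$\mathbb E\Big[\sup_{E_j}|R_T|^\theta\,e^{\theta Y_{s_j}}\Big]\le q<1 \tag{3.9}$$

for all $j$ and all $w$ as in (3.8).

For measures with support $S$, define

$$V(w)=\sum_j\bigg(\frac{w(E_j)}{w(B)^{1+k_{s_j}}\,w(\{b\})^{k_{s_j}}}\bigg)^{\theta/2}\in(0,\infty).$$

In $T$ steps, the $j$-th summand is multiplied by at most the random variable in (3.9). Put $v_0=\eta^{\theta/2}$. If $V(w)\le v_0$, then $w(E)\le\eta$, and so $\mathbb EV(w_T)\le qV(w)$. It follows that

$$\mathbb E\min\{V(w_T),v_0\}\le\min\{V(w),v_0\}$$

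for every $w$ with support $S$, with strict inequality when $V(w)\le v_0$. Stationarity forces

$$\Pi(V\le v_0)=0. \tag{3.10}$$

**Step 3. Accessibility.** Let $w$ have support $S$, and consider the constant steps $\tau_n=2/(a+b)$. They correspond to the values $\rho_n=2m(w_n)/(a+b)$, which lie in $(0,2)$. With these steps, $w_n$ is proportional to

$$\Big(\frac{a+b-2s}{b-a}\Big)^{2n}w(ds).$$

Hence $w_n(\{b\})\ge w(\{b\})$ and $w_n(E)\to0$ exponentially. Also $w_n(B)^{1/n}\to1$, because $a\in S$. Therefore $V(w_n)\to0$.

For fixed $n$, the value $V(w_n)$ depends continuously on $\rho_0,\dots,\rho_{n-1}$. So the random chain started at $w$ enters $\{V<v_0\}$ with positive probability. This holds for $\Pi$-almost every $w$, which contradicts (3.10) and stationarity. □

Define $\underline\gamma(\kappa)=-\sup_\Pi\Lambda(\Pi)$, where the supremum is over all stationary laws on $\mathcal P$. By scaling, it depends only on $\kappa$. By Lemma 2.1(i), only ergodic laws matter. By Lemmas 3.1(b) and 3.5, each of these has either $\Lambda\le-1/(3\kappa_0)$, or $\Lambda=-\gamma(k)$ for some $k\in[\kappa_0,\kappa]$, and every such $k$ occurs. Lemma 3.4(c) now gives, with $c=1/(3\kappa_0)$,

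$$\underline\gamma(\kappa)\ge\frac c{\sqrt\kappa}\quad(\kappa\ge1),\qquad \lim_{\kappa\to\infty}\sqrt\kappa\,\underline\gamma(\kappa)=\gamma_* . \tag{3.11}$$

We pass from stationary laws to trajectories in a form that will also serve in Section 4.

**Lemma 3.6** *Let $y_n\in H$ be a measurable function of $\rho_0,\dots,\rho_{n-1}$. Let $w_n$ be its spectral measure, with $w_n=\delta_\mu$ if $y_n=0$. Consider the event that all $y_n$ are nonzero and*

$$y_{n+1}=\Big(I-\frac{\rho_n}{m(w_n)}A\Big)y_n+o(\|y_n\|). \tag{3.12}$$

*Almost surely on this event, every limit point of the empirical laws $n^{-1}\sum_{k<n}\delta_{w_k}$ is stationary for the spectral chain, and*

$$\limsup_{n\to\infty}\frac1n\log\|y_n\|\le-\underline\gamma(\kappa).$$

*Proof* Apply the strong law for bounded martingale differences to a countable dense set of continuous functions on $\mathcal P\times[0,2]$. Outside one null set, whenever the empirical laws of $w_k$ converge to $\Pi$ along a subsequence, those of $(w_k,\rho_k)$ converge to the product of $\Pi$ and the uniform law.

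For $0<\eta<1$, the indices with $|\rho_k-1|<\eta$ have frequency $\eta$. At all other indices $Z(w_k,\rho_k)\ge\eta^2$, so (3.12) implies that $w_{k+1}-\Phi(w_k,\rho_k)\to0$ in total variation along them. Hence, for continuous $\phi$, the averages of $\phi(w_{k+1})$ and $\phi(\Phi(w_k,\rho_k))$ have the same limit. Since $\Phi$ is continuous on $\{\rho\ne1\}$, the law $\Pi$ is stationary.

Now take a subsequence that realizes the upper limit in the statement and along which the empirical laws converge to some $\Pi$. For each $\eta>0$, (3.12) gives

$$\|y_{k+1}\|\le\big(Z(w_k,\rho_k)^{1/2}+\eta\big)\|y_k\|$$

for large $k$. The upper limit is thus at most $\int\mathbb E\log(Z(w,\rho)^{1/2}+\eta)\,\Pi(dw)$. As $\eta\downarrow0$, this decreases to $\Lambda(\Pi)\le-\underline\gamma(\kappa)$. □

**Theorem 3.7** *Assume Condition 1. Let $\{x_n\}$ be generated by Algorithm 3.1 from $x_0\notin\Gamma$, and put $x^*=P_\Gamma x_0$. Then $\|x_n-x^*\|$ is nonincreasing, and the following hold with the absolute constant $c>0$ in (3.11).*

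*(a) Almost surely,*

$$\limsup_{n\to\infty}\frac1n\log\|x_n-x^*\|\le-\underline\gamma(\kappa)\le-\frac c{\sqrt\kappa}.$$

*(b) There is a number $N(\kappa)$, depending only on $\kappa$, with the following property. For all $\eta,\zeta\in(0,1)$, the bound $\|x_n-x^*\|\le\eta\|x_0-x^*\|$ holds with probability at least $1-\zeta$ whenever*

$$n\ge\frac2c\sqrt\kappa\,\log\frac1\eta+N(\kappa)\log\frac2\zeta .$$

*Proof* Monotonicity is (3.2). Part (a) is Lemma 3.6 for $y_n=A^{1/2}e_n$.

For (b), Lemma 2.1(ii), compactness of $\mathcal P$ and (2.1) give

$$\limsup_{T\to\infty}\ \sup_{w_0\in\mathcal P}\frac1T\,\mathbb E\log\|R_T\|_{w_0}\le-\underline\gamma(\kappa).$$

The variable $X=\log(\|e_T\|/\|e_0\|)$ is nonpositive, and it differs from $\log\|R_T\|_{w_0}$ by at most $\frac12\log\kappa$. So there is $T=T(\kappa)$ such that $\mathbb EX\le-\frac34\underline\gamma T$ for every problem and every starting point.

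By (2.2), $\mathbb EX^2$ is bounded in terms of $\kappa$. Since $e^t\le1+t+t^2/2$ for $t\le0$, there is $\theta=\theta(\kappa)>0$ with $\mathbb Ee^{\theta X}\le e^{-\theta\underline\gamma T/2}$. Apply this conditionally to successive blocks of $T$ steps. Monotonicity and Markov's inequality give

$$\mathbb P\big(\|e_n\|>\eta\|e_0\|\big)\le\eta^{-\theta}e^{-\theta\underline\gamma(n-T)/2},$$

which implies (b). □

**Theorem 3.8** *There is an absolute constant $\kappa_1$ with the following property. In the setting of Theorem 3.7, let $a$ and $b$ be the smallest and largest points of the support of the spectral measure of $x_0-x^*$. If $b/a\ge\kappa_1$, then almost surely*

$$\lim_{n\to\infty}\frac1n\log\|x_n-x^*\|=-\gamma(b/a),$$

*where $\sqrt k\,\gamma(k)\to\gamma_*\in(0.4,0.8)$ as $k\to\infty$. Moreover, almost surely, the spectral measure of $x_n-x^*$ gives exponentially vanishing mass to each compact subset of $(a,b)$.*

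*Proof* We may take $[\mu,L]=[a,b]$. The spectral measures of $e_n$ and $y_n$ are comparable within a factor $b/a$, so we work with $w_n$.

Use Lemma 2.4 and the strong law for martingale differences with bounded variances. Almost surely, for every set $E$ of positive $w_0$-measure that is the intersection of $[a,b]$ with a rational open interval, and for every $s\in E$,

$$\limsup_{n\to\infty}\bigg|\frac1{2n}\log w_n(E)-\frac1n\sum_{k<n}\Big[\ell\big(s/m(w_k)\big)-G(w_k)\Big]\bigg|\le\chi(|E|). \tag{3.13}$$

Let $\Pi$ be a limit point of the empirical laws. It is stationary by Lemma 3.6. Since $w_n(E)\le1$, shrinking $E$ to $a$ and to $b$ in (3.13) gives

$$U_\Pi(a)\le\Lambda(\Pi),\qquad U_\Pi(b)\le\Lambda(\Pi). \tag{3.14}$$

Consider an ergodic component $\Pi'$ of $\Pi$, and let $a'\le b'$ be the ends of its set $S$. By Lemma 3.1, $U_{\Pi'}(b)\ge\Lambda(\Pi')$, strictly if $b'<b$. So (3.14) forces $b'=b$ for almost every component.

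Choose $\kappa_1\ge\kappa_0$ so that $\ell(z)>-1/(3\kappa_0)$ for $0<z\le\kappa_0/\kappa_1$. If $b/a'<\kappa_0$, then Lemma 3.1(b) gives

$$U_{\Pi'}(a)>-\frac1{3\kappa_0}\ge\Lambda(\Pi').$$

If $b/a'\ge\kappa_0$, then $\Pi'=\Pi_{a',b}$ by Lemma 3.5. In this case Lemma 3.4(a) gives $U_{\Pi'}(a)\ge\Lambda(\Pi')$, strictly unless $a'=a$. By (3.14), almost every component equals $\Pi_{a,b}$.

Thus the empirical laws converge to $\Pi_{a,b}$. Another application of the strong law gives $n^{-1}\log\|y_n\|\to\Lambda(\Pi_{a,b})=-\gamma(b/a)$.

Finally, let $a<s<b$. By Lemma 3.4(b) and (3.13), the point $s$ has a neighbourhood whose $w_n$-mass is zero or decays exponentially. A finite cover completes the proof. □

**Remark 3.9** Formula (3.7) explains the speed. Near the bottom of the spectrum, the stationary law of $m(w_n)$ is, to first order, a positive multiple of the arcsine law. The self-adaptive rule therefore produces long steps with the same order of frequency as a Chebyshev schedule. Lemma 3.5 shows that intermediate spectral components cannot suppress these steps in the long run.

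## 4 The second algorithm and convergence analysis

We now minimize a function $F:H\to\mathbb R$ whose optimal value need not be known.

**Condition 2**

(C3) The function $F$ is $\mu'$-strongly convex, with $\mu'>0$, and has an $L'$-Lipschitz gradient.

(C4) The gradient $\nabla F$ is Fréchet differentiable at the minimizer $x^*$.

The derivative $A=\nabla^2F(x^*)$ is self-adjoint. In this section, $\kappa$ denotes its condition number, so $\kappa\le L'/\mu'$.

**Algorithm 4.1**

**Initialization.** Choose $x_0\in H$.

**Step 1.** Compute $g_n=\nabla F(x_n)$. If $g_n=0$, stop.

**Step 2.** Let $t_n$ be the unique positive number with $F(x_n-t_ng_n)=F(x_n)$. Draw $\rho_n$ uniformly from $(0,2)$, independently of the past, and put $\tau_n=\rho_nt_n/2$.

**Step 3.** Put $x_{n+1}=x_n-\tau_ng_n$, increase $n$ by one and repeat from Step 1.

Thus $\tau_n$ is uniform on the set of all steps that decrease $F$. By (C3), $2/L'\le t_n\le2/\mu'$.

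**Lemma 4.1** *Assume Condition 2. Almost surely, either Algorithm 4.1 stops at $x^*$, or $x_n\to x^*$ and*

$$g_{n+1}=\Big(I-\rho_n\frac{\|g_n\|^2}{\langle Ag_n,g_n\rangle}A\Big)g_n+o(\|g_n\|). \tag{4.1}$$

*Proof* The function $\phi(t)=F(x_n)-F(x_n-tg_n)$ is concave and vanishes at $0$ and $t_n$. Moreover,

$$\max\phi\ge\frac{\|g_n\|^2}{2L'}\ge\frac{\mu'}{L'}\big(F(x_n)-F(x^*)\big).$$

Put $\xi_n=\min\{\rho_n,2-\rho_n\}/2$. Concavity gives $\phi(\tau_n)\ge\xi_n\max\phi$, so

$$F(x_{n+1})-F(x^*)\le\big(1-\xi_n\mu'/L'\big)\big(F(x_n)-F(x^*)\big).$$

Since $\sum\xi_n=\infty$ almost surely, $x_n\to x^*$.

The norms $\|g_n\|$ and $\|x_n-x^*\|$ are comparable. Hence (C4) implies

$$\nabla F(x_n-tg_n)=g_n-tAg_n+o(\|g_n\|), \tag{4.2}$$

uniformly for $0\le t\le2/\mu'$. Take the inner product with $g_n$ and average over $t\in[0,t_n]$. The left side averages to zero, so

$$\frac{t_n}2=\frac{\|g_n\|^2}{\langle Ag_n,g_n\rangle}+o(1).$$

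Now (4.2) with $t=\tau_n$ gives (4.1). □

**Theorem 4.2** *Assume Condition 2, and let $\{x_n\}$ be generated by Algorithm 4.1 from any $x_0\in H$. Then $F(x_n)$ is decreasing. Almost surely, either the algorithm stops at $x^*$, or*

$$\limsup_{n\to\infty}\frac1n\log\|x_n-x^*\|\le-\underline\gamma(\kappa)\le-\frac c{\sqrt\kappa}.$$

*If $F$ is quadratic and $x_0\ne x^*$, then the algorithm is (1.4). In that case, the conclusions of Theorems 3.7 and 3.8 hold with $A^{1/2}(x_n-x^*)$ in place of $x_n-x^*$, the latter under the same condition $b/a\ge\kappa_1$.*

*Proof* By Lemma 4.1, the vectors $y_n=g_n$ satisfy (3.12) unless the algorithm stops. Apply Lemma 3.6 and the bound $\|x_n-x^*\|\le\|g_n\|/\mu'$.

For quadratic $F$, we have $t_n=2\|g_n\|^2/\langle Ag_n,g_n\rangle$. Hence $e_n=A^{1/2}(x_n-x^*)$ satisfies (3.1), which is all that the proofs of Theorems 3.7 and 3.8 use. □

**Remark 4.3** The number $t_n$ need not be computed. As in slice sampling [18], double a trial length $t$ until $F(x_n-tg_n)\ge F(x_n)$. Then draw a point uniformly from $(0,t)$. Accept it if it decreases $F$, and otherwise replace $t$ by that point and draw again. The accepted step is exactly uniform on $(0,t_n)$.

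## 5 Examples and comparisons

The following two classical constructions show what the theorems gain and how much room is left.

**Example 5.1** Replace the random parameters in (1.2) by a constant $\bar\rho\in(0,2)$. Let $C=\mathbb R^2$, $Q=\{0\}$ and $J=\operatorname{diag}(1,\sqrt\kappa)$. For large $\kappa$, we can choose $x_0$ with $m(w_0)=\bar\rho(1+\kappa)/2$. Then $\tau_0=2/(1+\kappa)$, and this step leaves $w_0$ unchanged. Hence

$$\|x_n\|=\Big(\frac{\kappa-1}{\kappa+1}\Big)^n\|x_0\| .$$

So no fixed relaxation parameter has the guarantee of Theorem 3.7(a) for all starting points.

**Example 5.2** Let $\kappa>1$, and let $\sigma$ be the arcsine law on $[1,\kappa]$. Take $C=H_1=H_2=L^2(\sigma)$, $Q=\{0\}$, $(Jx)(s)=\sqrt s\,x(s)$ and $x_0=1$.

Consider any method that evaluates one gradient of $f$ per iteration, and whose points lie in $x_0$ plus the span of the gradients evaluated so far. This allows arbitrary inertial terms (1.3) and conjugate gradient directions, with adaptive coefficients. Then $x_n$ is a polynomial of degree at most $n$ with value $1$ at $s=0$.

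Let $T_k$ be the Chebyshev polynomials. The orthonormal polynomials of $\sigma$ are $1$ and $\sqrt2\,T_k\big((\kappa+1-2s)/(\kappa-1)\big)$ for $k\ge1$. Expand $x_n$ in this basis, evaluate at $0$ and apply the Cauchy–Schwarz inequality. This gives

$$\|x_n\|\ge\frac1{\sqrt{2n+1}}\Big(\frac{\sqrt\kappa-1}{\sqrt\kappa+1}\Big)^n .$$

**Remark 5.3** By Example 5.2, the worst-case decay exponent of any such method is at most $(2+o(1))/\sqrt\kappa$. Algorithm 3.1 attains $(\gamma_*+o(1))/\sqrt\kappa$ with $\gamma_*>0.4$. For linear problems with large $\kappa$, multi-step inertia can therefore improve the worst-case asymptotic exponent of random relaxation only by a factor smaller than five.

## 6 Conclusions

Uniform random relaxation improves the guaranteed asymptotic exponent of the self-adaptive gradient step from order $1/\kappa$ to order $1/\sqrt\kappa$, while preserving monotonicity. We proved this in Hilbert spaces for consistent affine split feasibility problems with finite condition number. We also proved it for random-step steepest descent on strongly convex functions that have a Lipschitz gradient and a Hessian at the minimizer.

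The constants $c$, $\kappa_1$ and $N(\kappa)$ come from compactness arguments and have not been computed. In particular, we do not prove that the transient has length of order $\sqrt\kappa$. Split feasibility problems with non-affine sets, and other distributions of $\rho_n$, also remain open.
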